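# IV-CRL WITH MULTI-TARGET INSTRUMENTS: EXACT GRAPHICAL CONDITIONS FOR IDENTIFICATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider a linear latent DAG that is shifted by observed instruments $W$ and seen through linear measurements $X$. Previous identification results for this model need a known set of single-target instruments that covers all latent variables. We replace this requirement by the classical rank condition for simultaneous equations, with the targets unknown. Every instrument may then act on several latent variables, and every measurement may cross-load. For almost all coefficients, the true representation is the unique one with the fewest edges if and only if two graphical conditions hold. Both can be checked in polynomial time. We give corresponding exact criteria when the rank condition is placed on the loadings, on both sides, or on the true model alone. We also determine when an unknown set of single-target instruments can be learned, which was left open in earlier work. For bounded numbers of instruments and loadings per latent variable, a polynomial-time procedure recovers the representation, and its sample version is consistent.

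## 1 INTRODUCTION

Causal representation learning (CRL) asks when latent variables and their causal relations can be recovered from mixtures of them. Most guarantees rely on interventions that alter latent mechanisms or noise variances (Squires et al., 2023; Varıcı et al., 2024; Jin & Syrgkanis, 2024). Instruments such as genetic variants may only shift means, and mean shifts do not identify a linear latent graph under unrestricted mixing (Buchholz et al., 2023). Two recent papers show that sparse loadings restore identification (Anonymous, 2026; Ni, 2026).

Both study the model

$$Z=BZ+\Gamma W+\varepsilon,\qquad X=LZ+\eta, \tag{1}$$

with latent $Z\in\mathbb R^d$, measurements $X\in\mathbb R^p$, instruments $W\in\mathbb R^K$, and acyclic $B$. Put $A=I-B$ and $M=LA^{-1}$. If $W$ is uncorrelated with the errors, regressing $X$ on $W$ gives

$$\Theta=LA^{-1}\Gamma=M\Gamma. \tag{2}$$

When each instrument has one target, the columns of $\Theta$ are multiples of the columns $m_j$ of $M$, and it remains to split $M$ into $B$ and $L$. Anonymous (2026, Theorem 3) does so within a class $\mathcal C_{s,q}$, defined by known sparsity bounds $s,q$ and by three conditions, P1–P3, that express the success of a peeling algorithm. Ni (2026, Theorem 1) instead assumes a condition (S), which says that $L$ is the unique sparsest basis of its column space. Ni admits multi-target instruments if a *known* subset of single-target instruments covers every latent variable, and poses the case of an unknown subset as an open problem.

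With multi-target instruments, no column of $M$ need be visible in $\Theta$. The row and column spaces of $\Theta$ may also have many sparsest bases, so that neither $\Gamma$ nor $L$ can be found from its own span. All three factors in equation 2 must then be identified together. We do this by differentiation. Under the rank condition, the possible directions for the rows of $\Gamma$ do not depend on $(B,L)$. We can therefore differentiate a competing sparse explanation with respect to the true edge weights, which shows that it must account for every true edge.

Our contributions are:

- **Exact criteria for arbitrary target patterns.** Two graphical conditions are necessary and sufficient for the generic truth to be uniquely sparsest (Theorem 3). No single-target instrument, pure measurement, sparsity bound, or peeling condition is assumed. Competitors need not be generic or satisfy the graphical conditions.
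- **Partial identification.** One condition governs the targets and total effects (Proposition 1). The other governs the loadings and identifies the DAG even when the targets are ambiguous (Theorem 2).
- **Consequences for earlier work.** The theorem of Anonymous (2026) extends to multi-target instruments (Corollary 4), and Ni's question has an exact generic answer (Corollary 5).
- **Recovery.** Two greedy passes find the representation without enumerating the sparsest instrument bases (Theorem 6).

## 2 PROBLEM SETUP

Throughout, we assume:

(A1) *Full rank:* $L$ and $\Gamma$ have rank $d$, and $\mathrm{Cov}(W)$ is nonsingular.

(A2) *Exogeneity:* $W$ is uncorrelated with $\varepsilon$ and $\eta$. The errors may be arbitrarily correlated with one another.

The *graph* of $(\Gamma,B,L)$ has instrument, latent, and measurement nodes, and one edge for each nonzero coefficient. In particular, $j\to k$ if $B_{kj}\neq0$. Let $U_k$ be the support of row $\gamma_k$ of $\Gamma$, let $U_J=\bigcup_{j\in J}U_j$, and let $S_j$ be the support of column $\ell_j$ of $L$. Latent parents and children are denoted by $\mathrm{pa}(j)$ and $\mathrm{ch}(j)$, and a bar adds $j$ itself. Thus $C_j=\mathrm{ch}(j)\cup S_j$ is the set of all children of $j$. We write $\mathbb R^S$ for the vectors supported in $S$.

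In place of single-target coverage, we use:

(R) *Rank condition:* for every $k$, the columns of $\Gamma$ outside $U_k$ have rank $d-1$.

This is the condition of Koopmans et al. (1950). It would be needed to identify an unrestricted $B$ from IV moments even if $Z$ were observed and the targets known. It holds if every latent variable has a single-target instrument, and it can hold when none does.

An asterisk applies a condition to the transposed triple $(L^{\mathsf T},B^{\mathsf T},\Gamma^{\mathsf T})$. This reverses all edges and exchanges instruments with measurements. For example, (R$^\ast$) says that, for every $j$, the rows of $L$ outside $S_j$ have rank $d-1$.

A *representation* of $\Theta$, or *competitor*, is a full-rank triple $(\Gamma',B',L')$ with acyclic $B'$ that satisfies equation 2. It has $d=\mathrm{rank}(\Theta)$ latent variables, and there are unique invertible $P,Q$ with

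$$\Gamma'=Q\Gamma,\qquad L'=LP,\qquad A'=QAP,\qquad M'=MQ^{-1}. \tag{3}$$

Every competitor generates the same $(X,W)$ under (A2), by taking $Z'=P^{-1}Z$, $\varepsilon'=Q\varepsilon$, and $\eta'=\eta$. Hence the joint law carries no identifying information beyond $\Theta$.

A *monomial* matrix is a permutation matrix times an invertible diagonal matrix. A competitor is *equivalent* to the truth if $P$ is monomial and $Q=P^{-1}$. The truth is *uniquely sparsest* in a class if every competitor in that class with at most as many edges is equivalent to it.

We call the truth *generic* if its nonzero coefficients are algebraically independent over $\mathbb Q$. For each graph, this excludes a Lebesgue-null set.

## 3 IDENTIFICATION

### 3.1 Multi-target instruments and the total-effect matrix

For a set $T$ of latent and measurement nodes, let $\rho(T)$ be the largest number of vertex-disjoint directed paths from $T$ to the measurements. Paths of length zero are allowed. Define

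$$F_j=\{v:\rho(C_j\cup\{v\})=\rho(C_j)\},\qquad D_k=\{j\in[d]\setminus\{k\}:\text{every }F_l\text{ containing }j\text{ contains }k\}. \tag{4}$$

The set $F_j$ consists of the latent and measurement nodes that add no further path to those from $C_j$. It always contains $C_j\cup\{j\}$. Call $J\subseteq[d]\setminus\{k\}$ *exchangeable for $k$* if

$$|U_J\setminus U_k|=|J|<|U_J|. \tag{5}$$

Our two conditions are the following.

**G1 (a spare path).** For every $j$, $\rho(C_j)=|C_j|$ and $F_j=C_j\cup\{j\}$.

**G2 (no hidden exchange).** For every $k$, no subset of $D_k$ is exchangeable for $k$.

The equations in an exchangeable set can be mixed into equation $k$ without increasing its number of instruments. If the set lies in $D_k$, the mixing costs no other edges either. Under G1 or (R$^\ast$), the sets $D_k$ depend only on the latent DAG (Appendix A.1):

$$D_k=\{j\neq k:\overline{\mathrm{pa}}(j)\subseteq\overline{\mathrm{pa}}(k)\}. \tag{6}$$

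G2 is automatic if all instruments are single-target. It is also automatic if every latent variable has two single-target instruments, whatever the remaining instruments do.

Maximum-flow computations give the sets $F_j$ and decide G1. Under (R), Hall's theorem reduces G2 to matching. For each $k$ and each $j\in D_k$ that shares an instrument with $k$, the set $D_k$ with $j$ duplicated must be matchable into the instruments outside $U_k$.

**Proposition 1 (Targets and total effects).** *Let the truth be generic and satisfy (R). The smallest number of edges in a representation satisfying (R) is*

$$N_0=\|\Gamma\|_0+\sum_j\rho(C_j).$$

*All representations attaining this minimum have the true $(M,\Gamma)$, up to permutation and scaling, iff G2 holds.*

Appendix A.2 contains the proof.

### 3.2 Exact characterization of identifiable graphs

**Theorem 2 (Loadings and latent DAG).** *Let the truth be generic and satisfy (R). Then G1 holds iff the truth has $N_0$ edges and every representation satisfying (R) with $N_0$ edges has the true $L$, up to permutation and scaling. In that case all these representations also have the true latent DAG.*

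Under G1, ambiguity about the targets can therefore change the strengths of latent edges, but not their presence or direction.

**Theorem 3 (Identification of the causal representation).** *In each row below, let the truth be generic and satisfy the stated assumption. It is uniquely sparsest among the stated competitors iff the criterion holds.*

| | Assumption on the truth | Assumption on competitors | Criterion |
|---|---|---|---|
| (a) | (R) | (R) | G1 and G2 |
| (b) | (R$^\ast$) | (R$^\ast$) | G1$^\ast$ and G2$^\ast$ |
| (c) | (R) and (R$^\ast$) | (R) and (R$^\ast$) | G2 and G2$^\ast$ |
| (d) | (R) and (R$^\ast$) | none | G1 and G1$^\ast$ |

*In particular, within the generic models that satisfy the assumption and criterion of any one row, the law of $(X,W)$ identifies $d$, $\Gamma$, $B$, and $L$ up to equivalence.*

*Proof sketch.* G1 forces $P$ to be monomial, and G2 does the same for $Q$. Acyclicity then gives $Q=P^{-1}$. Transposition yields (b) and (c). For (d), a comparison of tangent spaces shows that any competitor with no more edges must itself satisfy (R). Appendix A.3 proves Theorems 2 and 3 in full. □

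The next statement contains Theorem 3 of Anonymous (2026), including its nongeneric cases.

**Corollary 4 (Peeling with multi-target instruments).** *Enlarge $\mathcal C_{s,q}$ by all generic models that satisfy (A1), (A2), (R), G2, the bounds $|S_j|\le s$ and $|\mathrm{ch}(j)|\le q$, and P1–P3. Within the enlarged class, the law of $(X,W)$ identifies the representation up to equivalence.*

Generic models satisfying the assumptions of Ni (2026, Theorem 1) meet the criterion in row (c). To address Ni's open problem, let $\mathcal N$ be the class of models that satisfy (S) and have a single-target instrument for every latent variable. We do not know which instruments these are. For $j\neq k$, write $j\lhd k$ if $\overline{\mathrm{pa}}(j)\subseteq\overline{\mathrm{pa}}(k)$ and $|U_j\setminus U_k|=1$.

**Corollary 5 (Learning which instruments are single-target).** *Let the truth be a generic member of $\mathcal N$.*

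1. *If some instrument has several targets, a competitor in $\mathcal N$ has a different set of single-target instruments.*
2. *No competitor in $\mathcal N$ has fewer edges than the truth.*
3. *The truth is uniquely sparsest in $\mathcal N$ unless some multi-target instrument has a target $j$ with $j\lhd k$ for all its other targets $k$. If such an instrument exists, an equally sparse competitor in $\mathcal N$ has a different set of single-target instruments.*

Part 1 shows that some selection principle is unavoidable, and part 3 says exactly when edge count suffices. Both corollaries are proved in Appendix A.4.

### 3.3 Worked example: no single-target instrument and no pure measurement

Let $d=3$ and $p=K=6$. Give each pair of latent variables two common instruments and two common measurements:

$$\mathrm{supp}(\Gamma)=\mathrm{supp}(L^{\mathsf T})=\begin{pmatrix}\ast&\ast&0&0&\ast&\ast\\ \ast&\ast&\ast&\ast&0&0\\ 0&0&\ast&\ast&\ast&\ast\end{pmatrix}.$$

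This is the loading pattern in the example of Anonymous (2026), now used on both sides. Generically, (R) and (R$^\ast$) hold. All maximal minors of $\Gamma$ and $L$ are nonzero, so the row and column spaces of $\Theta$ each contain fifteen four-sparse directions. Thus (S) fails, and neither space singles out the true basis.

The two measurements outside $S_j$ are children of both other latent nodes. Hence $S_j$ together with any two further nodes other than $j$ has path rank six. It follows that G1 holds exactly when no latent node has two latent children. By symmetry, G1$^\ast$ holds exactly when none has two latent parents. The chain $1\to2\to3$ is therefore uniquely sparsest among *all* competitors.

For the collider $1\to3\leftarrow2$, G1 holds, but $D_3=\{1,2\}$ is exchangeable for $3$. The sparsest representations satisfying (R) agree on the loadings and the DAG, and disagree on $\Gamma$.

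Theorem 3 also covers new single-target models. Add to the chain an isolated latent node with six private measurements, and use one single-target instrument per node. Row (a) applies, while (S) still fails. The peeling bound must now satisfy $s\ge6$, so every $m_j$ is $s$-sparse and peeling declares every node a sink.

## 4 TWO-PASS RECOVERY PROCEDURE

Equation 2 implies $\Gamma\Theta^+L=A$, where $\Theta^+$ is the pseudoinverse. For a candidate instrument row $g$ and a candidate loading $\ell$, the number $g\Theta^+\ell$ is therefore the entry of $A$ that this pair would produce. Our procedure scores each loading against all candidate rows at once. This finds $L$ before any instrument basis is chosen.

> **Population two-pass recovery.** Input $\Theta$ and any upper bounds $r\ge\max_k|U_k|$ and $s\ge\max_j|S_j|$. Set $d=\mathrm{rank}(\Theta)$.
>
> 1. Form a list $\mathcal U$ with one spanning vector for each one-dimensional space $\mathrm{row}(\Theta)\cap\mathbb R^U$, where $|U|\le r$.
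> 2. Form a list $\mathcal V$ with one spanning vector for each one-dimensional space $\{\ell\in\mathrm{col}(\Theta)\cap\mathbb R^S:g\Theta^+\ell=0\text{ for all }g\in\mathcal H\}$, where $|S|\le s$, $\mathcal H\subseteq\mathcal U$, and $|\mathcal H|<s$.
> 3. Scan $\mathcal V$ in increasing order of
> $$\kappa_1(\ell)=\|\ell\|_0+d-1-\mathrm{rank}\{g\in\mathcal U:g\Theta^+\ell=0\}.$$
> Keep each vector that is independent of those already kept. These are the columns of $\widehat L$.
> 4. Scan $\mathcal U$ in the same way with $\kappa_2(g)=\|g\|_0+\|g\Theta^+\widehat L\|_0$, obtaining the rows of $\widehat\Gamma$.
> 5. Permute and rescale these rows so that $\widehat\Gamma\Theta^+\widehat L$ has unit diagonal. Return $\widehat\Gamma$, $\widehat B=I-\widehat\Gamma\Theta^+\widehat L$, and $\widehat L$.

The sample version starts from the least-squares estimate of $\Theta$. It uses unit vectors in the lists, computes subspaces by singular value decomposition, and treats singular values and entries of magnitude below $\tau_n$ as zero.

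**Theorem 6 (Recovery).** *Let the truth be generic and satisfy (R), G1, and G2. The population procedure returns an equivalent representation in $(pK)^{O(rs)}$ arithmetic operations. Suppose also that the model is fixed, the samples are i.i.d. with finite fourth moments, $\tau_n\to0$, and $\sqrt n\,\tau_n\to\infty$. Then the sample procedure returns the true graph with probability tending to one. Its coefficient errors are $O_p(n^{-1/2})$ after aligning labels and scales.*

No bound on the degrees of the latent DAG is supplied. Overstating $r$ or $s$ increases the running time but does not affect population recovery. The proof is in Appendix A.5.

## 5 RELATED WORK

**Instruments and interventions with unknown targets.** The model and the single-target theory are due to Anonymous (2026) and Ni (2026). Their conditions apply at individual parameter values, whereas ours are graphical and generic. Li et al. (2023) allow unspecified interventions on observed causal variables. Multi-node CRL results use changes in mechanisms or noise distributions across environments (Bing et al., 2024; Varıcı et al., 2024; Jin & Syrgkanis, 2024; Lee et al., 2026). The inclusion in equation 6 resembles the surrounded-node relation of that literature, with parent sets in place of child sets.

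**Sparse bases and matroids.** Recovering one sparse factor from its span, including by greedy selection, is well studied (Hoffman & McCormick, 1984; Gottlieb & Neylon, 2010; Spielman et al., 2012; Anandkumar et al., 2013). Lemma 7 is a version of the matching argument used in that work. Path ranks define strict gammoids, which are dual to transversal matroids (Ingleton & Piff, 1973). When $M$ is known, G1 is a unique-presentation condition in that theory, and our two constructions for its necessity adapt known changes of presentation (Bondy, 1972; Ardila & Ruiz, 2010). Dai et al. (2026) use the same duality to study equivalence of non-Gaussian latent models. The new element here is that $M$ is unknown, so the bases on both sides can change together.

**Sparsest causal representations.** Asiaee et al. (2026) compare model dimensions to identify sparsest Gaussian mixed graphs up to algebraic equivalence. Our proof of Theorem 3(d) contains an infinitesimal form of that comparison. Resolving a permutation through acyclicity goes back to Shimizu et al. (2006) and is also used by Ni (2026).

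## 6 DISCUSSION

Single-target instruments are not needed for IV-based representation learning. Under the rank condition, G1 and G2 describe every generic obstruction to identification by edge count.

The results require full-rank $L$ and $\Gamma$, and they do not cover graphs that violate both (R) and (R$^\ast$). Necessity refers to the error model (A2), so further assumptions such as independent disturbances could identify more. The statistical guarantee is pointwise and for fixed dimension, and we have not evaluated the procedure empirically. Uniform error bounds and algorithms for growing $r$ and $s$ remain open.

## A THEORY AND PROOFS

The truth is generic unless stated otherwise. Primes refer to a competitor, with $P,Q$ as in equation 3. We repeatedly use that an invertible matrix has nonzero entries along some permutation.

### A.1 Total-effect algebra

**Path ranks.** For a measurement node $v$, put $m_v=e_v\in\mathbb R^p$. If $\omega_{vj}$ is the weight of $j\to v$, the identity $MA=L$ reads

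$$m_j=\sum_{v\in C_j}\omega_{vj}m_v. \tag{7}$$

Conversely, any acyclic system of such expansions defines a pair $(B,L)$ with total-effect matrix $M$.

The path lemma (Lindström, 1973; Gessel & Viennot, 1985) gives $\dim\mathrm{span}\{m_v:v\in T\}=\rho(T)$ for generic weights. Hence

$$E_j:=\mathrm{span}\{m_v:v\in C_j\}=\mathbb R^{S_j}+M\mathbb R^{\overline{\mathrm{ch}}(j)}$$

has dimension $\rho(C_j)$, and $F_j=\{v:m_v\in E_j\}$.

**Two operations on the coefficients.** Let $\mathbb F_0=\mathbb Q(\Gamma)$ and $\mathbb F=\mathbb Q(\Gamma,B,L)$ be the fields generated by the indicated coefficients. By genericity, $\mathbb F$ is a field of rational functions in the edge weights. The formal derivative $\partial$ with respect to $\omega_{vj}$ vanishes on $\mathbb F_0$. Applying it to $MA=L$ gives

$$(\partial M)A=\partial L+M\,\partial B=m_ve_j^{\mathsf T}. \tag{8}$$

For an invertible rational diagonal matrix $\Lambda$, the substitution $(B,L)\mapsto(\Lambda^{-1}B\Lambda,L\Lambda)$ defines an automorphism $\sigma_\Lambda$ of $\mathbb F$ that fixes $\mathbb F_0$. It sends $M$ to $M\Lambda$ and $A$ to $\Lambda^{-1}A\Lambda$.

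**Elementary vectors.** A nonzero vector $g$ of a subspace is *elementary* if every vector of that subspace supported in $\mathrm{supp}(g)$ is a multiple of $g$. Condition (R) says that the rows of $\Gamma$ are elementary in $\mathrm{row}(\Theta)$. If $y^{\mathsf T}\Gamma$ is elementary, its zeros determine $y$ up to scale through linear equations over $\mathbb F_0$. Thus, when a competitor satisfies (R), each row of $Q$ is a multiple of a vector over $\mathbb F_0$.

Under (R$^\ast$), we have $\mathbb R^{S_l}\cap\mathrm{col}(M)=\mathbb R\ell_l$. Also $\ell_l=MAe_l\notin M\mathbb R^{\mathrm{ch}(l)}$. Therefore

$$\rho(C_l)=|C_l|,\qquad E_l\cap\mathrm{col}(M)=M\mathbb R^{\overline{\mathrm{ch}}(l)}. \tag{9}$$

So under either (R$^\ast$) or G1, the latent members of $F_l$ are exactly $\overline{\mathrm{ch}}(l)$. This proves equation 6.

**Permutations.** Suppose a matrix has acyclic off-diagonal support. A nontrivial permutation of its rows, or of its columns, cannot produce a zero-free diagonal, since a nontrivial cycle of the permutation would give a directed cycle. Applying this to $QAP=(QP)(P^{-1}AP)$ shows that

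$$P,Q\text{ monomial and }QAP\text{ has unit diagonal}\quad\Longrightarrow\quad Q=P^{-1}. \tag{10}$$

### A.2 Targets and total effects

**Lemma 7 (Mixing instrument rows).** *Assume (R).*

1. *Let $g=y^{\mathsf T}\Gamma$ with $y_k\ne0$, and put $J=\mathrm{supp}(y)\setminus\{k\}$. Then $\|g\|_0\ge|U_k|$. If equality holds, $J$ is empty or exchangeable for $k$.*
2. *If $J$ is exchangeable for $k$, there is a nonzero $t\in\mathbb F_0^d$, supported in $J$, such that $\gamma_k+t^{\mathsf T}\Gamma$ is elementary and has $|U_k|$ nonzeros.*

*Proof.* By (R), the rows other than $k$ remain independent when restricted to the columns outside $U_k$. In particular, $|U_J\setminus U_k|\ge|J|$.

For part 1, we claim that $g$ has at most $|J|$ zeros in $U_J\cup U_k$. Suppose it has more. For a set $O$ of these zeros, let $\nu(O)$ be the set of their targets in $J\cup\{k\}$. Choose a minimal nonempty $O$ with $|\nu(O)|\le|O|$. Each member of $O$ has a target in $J\cup\{k\}$, so minimality gives $|\nu(O)|=|O|$ and Hall's condition. The square matrix $\Gamma_{\nu(O),O}$ thus has a perfect matching in its support, and it is nonsingular by genericity. But $y_{\nu(O)}^{\mathsf T}\Gamma_{\nu(O),O}=g_O=0$, a contradiction. Hence

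$$\|g\|_0\ge|U_k|+|U_J\setminus U_k|-|J|\ge|U_k|.$$

Equality forces $|U_J\setminus U_k|=|J|$. For nonempty $J$ it also forces $U_J\cap U_k\ne\varnothing$, since otherwise $g$ is $y_k\gamma_k$ plus a nonzero vector with disjoint support.

For part 2, the matrix $\Gamma_{J,U_J\setminus U_k}$ is square and invertible. The span of the rows in $J$ therefore has a basis over $\mathbb F_0$ in which each vector has exactly one nonzero outside $U_k$. Pick $w\in U_J\cap U_k$. Some basis vector is nonzero at $w$, and we subtract the multiple of it that cancels entry $w$ of $\gamma_k$. The result $g$ has at most $|U_k|$ nonzeros, and so exactly $|U_k|$ by part 1.

If $g$ were not elementary, some nonzero combination of the rows other than $k$ would be supported in $\mathrm{supp}(g)$. We could use it to cancel another entry of $g$, contradicting part 1. □

**Lemma 8 (Differentiating a sparse explanation).** *Let $Y\subseteq\mathbb R^d$ be defined by homogeneous linear equations over $\mathbb F_0$, and let $S$ be a set of measurements. Suppose $z\ne0$ satisfies $Az\in Y$ and $Lz\in\mathbb R^S$. Then $\mathbb R^S+MY$ has dimension at most $|S|+\dim Y-1$, and it contains $E_j$ whenever $z_j\ne0$.*

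*Proof.* The nonzero vector $Lz=MAz$ lies in both summands, which gives the dimension bound.

Fix $j$ with $z_j\ne0$. The constraints on $z$ are linear over $\mathbb F$, so their solution space has a basis over $\mathbb F$. We may therefore replace $z$ by a solution in $\mathbb F^d$ with $z_j\ne0$. Put $y=Az$. For $v\in C_j$, differentiate $Lz=My$ with respect to $\omega_{vj}$. By equation 8,

$$\partial(Lz)=z_jm_v+M\,\partial y.$$

The left side is supported in $S$. Moreover $\partial y\in Y$, because $\partial$ annihilates the coefficients of the equations defining $Y$. Hence $m_v\in\mathbb R^S+MY$. □

**Lemma 9 (Counting edges).** *Let the truth and a competitor satisfy (R), and put $E_i'=\mathbb R^{S_i'}+M'\mathbb R^{\overline{\mathrm{ch}}'(i)}$. Then $P_{ji}\ne0$ implies $E_j\subseteq E_i'$, and*

$$\|\Gamma'\|_0\ge\|\Gamma\|_0,\qquad\|B'\|_0+\|L'\|_0\ge\sum_j\rho(C_j).$$

*If the competitor has $N_0$ edges, there is a permutation $\pi$ with $E_i'=E_{\pi(i)}$ for all $i$.*

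*Proof.* The space $Y_i=\{y:(Qy)_k=0\text{ for all }k\notin\overline{\mathrm{ch}}'(i)\}$ is defined over $\mathbb F_0$. The vector $z=Pe_i$ satisfies $Az=Q^{-1}A'e_i\in Y_i$ and $Lz=\ell_i'$. Also $\mathbb R^{S_i'}+MY_i=E_i'$. Lemma 8 gives the stated inclusion and $\dim E_i'\le|C_i'|$.

Choose $\pi$ with $P_{\pi(i),i}\ne0$ for all $i$. Then $\rho(C_{\pi(i)})\le\dim E_i'\le|C_i'|$, and summing gives the second bound. The first follows from Lemma 7, applied along a permutation of nonzero entries of $Q$. With $N_0$ edges, all these inequalities are equalities. □

**Lemma 10 (The form of $Q$).** *Let the truth and a competitor satisfy (R), and let the competitor have $N_0$ edges. Its latent nodes can be labeled so that, for every $k$, we have $Q_{kk}\ne0$ and the set $J_k=\{j\ne k:Q_{kj}\ne0\}$ is contained in $D_k$. Each $J_k$ is then empty or exchangeable for $k$.*

*Proof.* Write $j\preceq k$ if $j\in D_k\cup\{k\}$. By equation 4, this relation is transitive.

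*Step 1: two spaces coincide.* Define spaces of $p\times d$ matrices by

$$\mathcal T=\{\Delta:\Delta Ae_l\in E_l\text{ for all }l\},\qquad\mathcal T'=\{\Delta:\Delta APe_l\in E_l'\text{ for all }l\}.$$

Their dimensions are $\sum_l\dim E_l$ and $\sum_l\dim E_l'$. By Lemma 9, these are equal and $\mathcal T\subseteq\mathcal T'$. So $\mathcal T=\mathcal T'$.

Let $H_i=Q^{-1}e_ie_i^{\mathsf T}Q$. Rescaling rows of $Q$ does not change $H_i$, so its entries lie in $\mathbb F_0$. Since $MH_iAPe_l=A_{il}'m_i'\in E_l'$ for all $l$, we have $MH_i\in\mathcal T$.

*Step 2: if $H\in\mathbb F_0^{d\times d}$, $MH\in\mathcal T$, and $H_{kj}\ne0$, then $j\preceq k$.* We may assume $j\ne k$. The matrices $H$ over $\mathbb F_0$ with $MH\in\mathcal T$ form an $\mathbb F_0$-vector space $\mathfrak h$. For $H\in\mathfrak h$, express $MHAe_l$ as a combination over $\mathbb F$ of the $m_v$ with $v\in C_l$, and apply $\sigma_\Lambda$. Each $m_v$ is only rescaled, so $M\Lambda H\Lambda^{-1}Ae_l\in E_l$. Thus $\Lambda H\Lambda^{-1}\in\mathfrak h$.

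The functions $1$ and $\lambda_a/\lambda_b$, $a\ne b$, of the diagonal entries of $\Lambda$ are linearly independent. It follows that $H_{kj}e_ke_j^{\mathsf T}\in\mathfrak h$. This says that $A_{ji}m_k\in E_i$ for all $i$, that is,

$$m_k\in E_i\quad\text{for every }i\in\overline{\mathrm{pa}}(j). \tag{11}$$

Now suppose $j\in F_l$. We must show that $k\in F_l$. If $l\in\overline{\mathrm{pa}}(j)$, this is equation 11. Otherwise, since $m_j\in E_l$, there is $y\in Y=\mathbb R^{\mathrm{ch}(l)\cup\{j\}}$ with $y_j=1$ and $My\in\mathbb R^{S_l}$. Put $z=A^{-1}y$. As $(Az)_j=1$, some $i\in\overline{\mathrm{pa}}(j)$ has $z_i\ne0$. Lemma 8 gives $E_i\subseteq\mathbb R^{S_l}+MY=E_l$, and equation 11 gives $k\in F_l$.

*Step 3: labeling.* First label the competitor so that $(Q^{-1})_{kk}\ne0$ for all $k$. Since $(H_k)_{kj}=(Q^{-1})_{kk}Q_{kj}$, Steps 1 and 2 show that $Q_{kj}\ne0$ implies $j\preceq k$.

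Next choose a permutation $\pi$ with $Q_{k,\pi(k)}\ne0$ for all $k$. Then $\pi(k)\preceq k$, and following the cycle of $\pi$ through $k$ gives $k\preceq\pi(k)$. Relabel competitor node $k$ as $\pi(k)$. The implication is preserved by transitivity, and the diagonal of $Q$ is now nonzero.

Lemma 7 gives $\|\gamma_k'\|_0\ge|U_k|$ for each $k$. The totals agree by Lemma 9, so equality holds in every row. The equality case of Lemma 7 completes the proof. □

*Proof of Proposition 1.* Lemma 9 gives the lower bound $N_0$. Under G2, Lemma 10 shows that $Q$ is monomial whenever the bound is attained.

One construction proves both attainment and necessity. Fix $k$ and $t\in\mathbb F_0^d$ supported in $D_k$. Put $Q=I+e_kt^{\mathsf T}$ and $M'=MQ^{-1}$. Then $m_v'=m_v-t_vm_k$, where $t_v=0$ for measurements. By the definition of $D_k$, we have $m_v'\in E_l$ whenever $v\in F_l$.

For each $l$, choose $C_l^0\subseteq C_l$ indexing a basis of $E_l$. We claim that the vectors $m_v'$, $v\in C_l^0$, are also independent. This is clear if $k\in C_l^0$. Otherwise, let $f(\lambda)$ be a maximal minor of $(m_v-\lambda t_vm_k)_{v\in C_l^0}$ with $f(0)\ne0$. Choose a nonzero rational $\lambda$ with $f(\lambda)\ne0$. The automorphism $\sigma_\Lambda$ that multiplies only $m_k$ by $\lambda$ sends $f(1)$ to $f(\lambda)$. Hence $f(1)\ne0$, proving the claim.

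These vectors therefore form a basis of $E_l$, and we can expand $m_l'\in E_l$ in it. By equation 7, this defines $(B',L')$ with total-effect matrix $M'$ and $C_l'\subseteq C_l^0$ for all $l$. In particular, $B'$ is acyclic. Set $\Gamma'=Q\Gamma$.

With $t=0$, this representation attains $N_0$. If G2 fails, take $k$ and $t$ from Lemma 7(2). The resulting representation satisfies (R) and attains $N_0$, but $Q$ is not monomial. □

### A.3 Proof of the exact characterization

*Proof of Theorem 2. Sufficiency.* Under G1 the truth has $N_0$ edges. The spaces $E_j$ are also pairwise incomparable. Indeed, $E_j\subseteq E_k$ with $j\ne k$ would give $C_j\cup\{j\}\subseteq C_k\cup\{k\}$. Then $j\in C_k$, so $k\notin C_j$ by acyclicity, and $C_j\cup\{j\}\subseteq C_k$. Equation 7 would contradict $\rho(C_k)=|C_k|$.

Take a competitor satisfying (R) with $N_0$ edges. By Lemma 9, $P_{ji}\ne0$ implies $E_j\subseteq E_{\pi(i)}$, and hence $j=\pi(i)$. Thus $P$ is monomial.

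Label the competitor as in Lemma 10. By equation 6, the support of $QA$ lies within that of $A$. Since $(QA)P$ has unit diagonal, the permutation argument of Appendix A.1 makes $P$ diagonal. Hence $\mathrm{supp}(B')\subseteq\mathrm{supp}(B)$. The supports coincide because $\|L'\|_0=\|L\|_0$ and both bounds of Lemma 9 are tight.

*Necessity.* If $\rho(C_j)<|C_j|$ for some $j$, the truth has more than $N_0$ edges. Otherwise, failure of G1 means that $V=F_j\setminus(C_j\cup\{j\})$ is nonempty for some $j$. We keep $M$ and $\Gamma$ and change the expansions in equation 7.

*Case 1: some $v\in V$ is not an ancestor of $j$.* The vector $m_v\in E_j$ is nonzero, so $(C_j\setminus\{u\})\cup\{v\}$ indexes a basis of $E_j$ for some $u\in C_j$. Expand $m_j$ in this basis. The new graph is acyclic, has no more edges, and lacks $j\to u$.

*Case 2: every member of $V$ is an ancestor of $j$.* Let $v$ be the last member of $V$ in a topological order. Write $m_v=\sum_{u\in C_j}\alpha_um_u$ over $\mathbb F$. For $c\in C_v$, none of these $m_u$ depends on $\omega_{cv}$, because $v$ is an ancestor of $j$. Differentiating with respect to $\omega_{cv}$ gives

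$$m_c=\sum_{u\in C_j}(\partial\alpha_u)m_u\in E_j.$$

Thus $C_v\subseteq F_j$, and the choice of $v$ gives $C_v\subseteq C_j\cup\{j\}$. Since $v$ is an ancestor of $j$ and no member of $C_j$ is, we have $j\in C_v$.

Solve equation 7 at node $v$ for $m_j$, and use the expansion of $m_v$ above. The new child sets satisfy

$$C_j'=(C_v\setminus\{j\})\cup\{v\},\qquad C_v'\subseteq C_j.$$

Moving $v$ to just after $j$ gives a topological order for the new graph. It has no more edges and lacks $v\to j$.

In both cases $Q=I$ and the competitor differs from the truth. By equation 10, $P$ is not monomial. □

*Proof of Theorem 3.* **(a)** Under G1 and G2, a competitor satisfying (R) with no more edges has exactly $N_0$. Proposition 1 and Theorem 2 make $Q$ and $P$ monomial, and equation 10 gives equivalence. If G1 fails, Proposition 1 and Theorem 2 supply a sparser competitor or an equally sparse inequivalent one. If G1 holds and G2 fails, Proposition 1 supplies the latter.

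**(b)** Apply (a) to $\Theta^{\mathsf T}$.

**(c)** By equation 9, the truth has $N_0$ edges, and the same holds for its transpose. Under G2 and G2$^\ast$, Proposition 1 and its transpose make $Q$ and $P$ monomial for every competitor in the class with no more edges. Equation 10 gives equivalence.

If G2 fails, the inequivalent competitor constructed for Proposition 1 has $S_l'\subseteq S_l$ for all $l$. By (R$^\ast$), each $\ell_l'$ is a multiple of $\ell_l$, so this competitor satisfies (R$^\ast$) as well. Failure of G2$^\ast$ is symmetric.

**(d)** Necessity follows from (a) and (b). For sufficiency, let the truth have $N$ edges and take any competitor with $N'\le N$ edges.

Let $c_j^{\mathsf T}$ be row $j$ of $A^{-1}\Gamma$, and put $c_w=e_w$ for an instrument $w$. By G1$^\ast$ and the path lemma, the vectors $c_u$ with $u\in U_k\cup\mathrm{pa}(k)$ are independent. Their span $E_k^\ast$ contains no $e_w$ with $w\notin U_k$.

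On perturbations supported on the true edges, the differential of equation 2 is

$$\Phi(\dot\Gamma,\dot B,\dot L)=\dot LA^{-1}\Gamma+M(\dot BA^{-1}\Gamma+\dot\Gamma).$$

Its kernel contains the $d$-dimensional space of scaling perturbations $(-\Lambda\Gamma,\ B\Lambda-\Lambda B,\ L\Lambda)$, with $\Lambda$ real and diagonal. The corresponding statement holds for the competitor's differential $\Phi'$, so $\mathrm{rank}\,\Phi'\le N'-d$.

Suppose a value of $\Phi$ has all its columns in $\mathrm{col}(L)$. Since $A^{-1}\Gamma$ has full row rank, the columns of $\dot L$ also lie there. By (R$^\ast$), $\dot L=L\Lambda$ for a diagonal $\Lambda$. Subtracting a scaling perturbation, we may take $\dot L=0$. The value then equals

$$MH,\quad\text{where row }k\text{ of }H=\dot BA^{-1}\Gamma+\dot\Gamma\text{ lies in }E_k^\ast. \tag{12}$$

If the value is zero, independence of the $c_u$ gives $\dot B=0$ and $\dot\Gamma=0$. Hence $\mathrm{rank}\,\Phi=N-d$.

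In characteristic zero, a derivation of a field extends to every finitely generated extension (Lang, 2002, Chapter VIII, §5). Extend the derivative $\partial$ with respect to any true edge weight to the field generated by both triples. Zero entries have zero derivative, so the product rule gives

$$\partial\Theta=\Phi'(\partial\Gamma',\partial B',\partial L').$$

These matrices span the image of $\Phi$. Thus $\mathrm{im}\,\Phi\subseteq\mathrm{im}\,\Phi'$, and the rank bounds force equality.

Label the competitor so that $(Q^{-1})_{kk}\ne0$ for all $k$. For $w\in U_k'$, the matrix $\Phi'(e_ke_w^{\mathsf T},0,0)=MQ^{-1}e_ke_w^{\mathsf T}$ lies in $\mathrm{im}\,\Phi$. Equation 12 gives $e_w\in E_k^\ast$, so $w\in U_k$. By (R), $\gamma_k'$ is then a multiple of $\gamma_k$. Therefore $Q$ is diagonal and the competitor satisfies (R). Theorem 2 makes $P$ monomial, and equation 10 gives equivalence.

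For the last assertion of the theorem, two models with the same law have the same $\Theta$. One has at most as many edges as the other, so they are equivalent. □

### A.4 Consequences for the earlier models

*Proof of Corollary 4.* We use two facts from Anonymous (2026). First, by Theorem 2 of that paper, $(M,s,q)$ determines $(B,L)$ among pairs satisfying the sparsity bounds and P1–P3. These conditions do not involve $\Gamma$ and are invariant under equivalence. Second, P3 says that exactly one $\beta$ makes $m_j-M_{\mathrm{ch}(j)}\beta$ $s$-sparse.

It therefore suffices to show that two members of the enlarged class with the same $\Theta$ are related by a monomial $Q$. Both satisfy (R).

If one lies in $\mathcal C_{s,q}$, its instrument rows have disjoint supports. Their multiples are then the only elementary vectors of $\mathrm{row}(\Theta)$, so $Q$ is monomial. This argument needs no genericity.

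Otherwise both are generic. If $\rho(C_j)<|C_j|$, some $\beta\ne0$ has $M_{\mathrm{ch}(j)}\beta\in\mathbb R^{S_j}$. Adding it to the true coefficients contradicts P3. Hence both models attain the minimum in Proposition 1, and G2 makes $Q$ monomial. □

Condition (S) implies (R$^\ast$), since a non-elementary column could be made sparser by adding other columns. It also implies G2$^\ast$, since otherwise the transpose of Lemma 7(2) would give a second sparsest basis. This justifies the statement in Section 3.2 about row (c).

*Proof of Corollary 5.* For part 1, let $w$ have several targets and let $j$ be the first of them in a topological order. Put

$$t=\Gamma e_w/\Gamma_{jw}-e_j,\qquad Q=I-te_j^{\mathsf T},\qquad P=I. \tag{13}$$

Then $QA$ is unit triangular in that order, so equation 3 defines a competitor with the same loadings. In it, $w$ targets only $j$, and the single-target instruments of the other nodes are unchanged. This competitor lies in $\mathcal N$.

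Every member of $\mathcal N$ satisfies (R) and (R$^\ast$). Part 2 follows from equation 9 and Proposition 1.

For part 3, first suppose that $j\lhd k$ for every other target $k$ of a multi-target instrument $w$. Then $j$ is a parent of these targets, so equation 13 applies. Each changed row of $\Gamma$ loses $w$ and gains one instrument. No row of $A$ gains a nonzero, because $\overline{\mathrm{pa}}(j)\subseteq\overline{\mathrm{pa}}(k)$. By part 2, this competitor is equally sparse.

Conversely, take an inequivalent and equally sparse competitor in $\mathcal N$. By (S), $P$ is monomial, so $Q$ is not. Label the competitor as in Lemma 10. Since $|U_{J_k}\setminus U_k|=|J_k|$, the set $U_{J_k}\setminus U_k$ consists of exactly one single-target instrument for each member of $J_k$. Hence $Q_{kj}\ne0$ with $j\ne k$ implies $j\lhd k$.

The relation $\lhd$ is acyclic because $j\lhd k$ implies $j\to k$. It is also transitive. To see this, note that $|U_j\setminus U_k|=1$ means that $j$ has exactly one single-target instrument and that all its multi-target instruments also target $k$. Therefore $Q^{-1}$ has nonzero diagonal, and its off-diagonal entries obey the same support restriction as those of $Q$.

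Some column $j$ of $Q^{-1}$ has a nonzero off-diagonal entry. Let $w$ be a single-target instrument of $j$ in the competitor. Then $\Gamma e_w=Q^{-1}\Gamma'e_w$ is a nonzero multiple of that column. So $w$ is multi-target in the truth, with $j\lhd k$ for all its other targets $k$. □

### A.5 Correctness of the recovery procedure

*Proof of Theorem 6. The lists.* All members of $\mathcal U$ are elementary, and by (R) they include every $\gamma_k$ up to scale. Since $\Gamma\Theta^+M=I$, the conditions $\gamma_k\Theta^+\ell=0$ for $k\notin\overline{\mathrm{ch}}(j)$ reduce $\mathrm{col}(\Theta)\cap\mathbb R^{S_j}$ to $\mathbb R^{S_j}\cap M\mathbb R^{\overline{\mathrm{ch}}(j)}$. This space contains $\ell_j$, and by G1 its dimension is $|C_j|+1-\dim E_j=1$. The starting space has dimension at most $s$, so fewer than $s$ of the conditions suffice. Thus $\mathcal V$ contains every $\ell_j$ up to scale.

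*First pass.* Let $\ell=Lz\in\mathcal V$. For $g=y^{\mathsf T}\Gamma$, we have $g\Theta^+\ell=y^{\mathsf T}Az$. Let $Y$ be the common kernel of those $y^{\mathsf T}$ for which $g\in\mathcal U$ and this product vanishes. Then $Y$ is defined over $\mathbb F_0$, it contains $Az$, and $\kappa_1(\ell)=\|\ell\|_0+\dim Y-1$. Lemma 8 gives

$$\kappa_1(\ell)\ge\dim\sum_{j:z_j\ne0}E_j.$$

On the other hand, the rows $\gamma_k$ with $k\notin\overline{\mathrm{ch}}(j)$ show that $\kappa_1(\ell_j)\le|C_j|=\dim E_j$. The $E_j$ are pairwise incomparable under G1. Hence a mixture of two or more loadings has a strictly larger score than each of its components. Its components are scanned earlier, so the mixture is rejected. The pass keeps exactly the true loading directions.

*Second pass.* Let $g=y^{\mathsf T}\Gamma\in\mathcal U$, scaled so that $y\in\mathbb F_0^d$. The nonzero entries in each column of $A$ are linearly independent over $\mathbb F_0$. Therefore

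$$\kappa_2(g)=\|g\|_0+\|y^{\mathsf T}A\|_0=\|g\|_0+\Big|\bigcup_{j:y_j\ne0}\overline{\mathrm{pa}}(j)\Big|.$$

Suppose $y_k\ne0$ and $J=\mathrm{supp}(y)\setminus\{k\}$ is nonempty. Lemma 7 gives $\kappa_2(g)\ge\kappa_2(\gamma_k)$. Equality would make $J$ exchangeable for $k$ and, by equation 6, a subset of $D_k$. G2 excludes this, so every mixture is again rejected. Equation 10 shows that Step 5 returns an equivalent representation.

*Running time.* The lists are built from $(pK)^{O(rs)}$ choices of subsets. Every other operation is linear algebra of size polynomial in $p$, $K$, and the list lengths.

*Sample version.* Least squares gives $\widehat\Theta=\Theta+O_p(n^{-1/2})$. Suppose that $\widehat H=H+O_p(n^{-1/2})$ for a fixed matrix $H$. With probability tending to one, thresholding entries at $\tau_n$ recovers the support of $H$. By Weyl's inequality, thresholding singular values likewise recovers its rank.

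On matrices of fixed rank, the pseudoinverse and the projectors onto range and kernel are smooth. Their estimates therefore have error $O_p(n^{-1/2})$, as does a unit vector spanning a one-dimensional kernel, up to sign.

The procedure is a fixed finite composition of these operations, matrix sums and products, comparisons of integer scores, and divisions by entries with nonzero limits. Break ties by a fixed enumeration of the subsets. By induction along the computation, all discrete decisions agree with the population decisions with probability tending to one, and all numerical errors are $O_p(n^{-1/2})$. □
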